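# Determining basis stability of Gaussian linear programs for all interval radii at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interval linear program with $m$ equations and $n$ variables is basis stable if one basis is optimal for all admissible data. Deciding this is co-NP-hard. We show that the hardness is confined to a vanishing fraction of the interval centers. Let the centers be independent standard normal numbers, conditioned on the central program having an optimum, and let $n\ge(1+\eta)m$ for a fixed $\eta>0$. With probability tending to one, the following holds for *every* choice of the radii, even one made after seeing the centers: our method decides basis stability exactly by solving a polynomial number of linear programs. For dense radii, which include equal tolerances, and for percentage tolerances, the expected number is polynomial too, provided $n/m$ exceeds a constant. We also prove that the non-degenerate versions of the problem are co-NP-hard in the worst case.

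**Keywords:** *Linear programming, interval analysis, basis stability, average-case complexity.*

## 1 Introduction

In interval linear programming (ILP), each coefficient of a linear program is known only to lie in an interval. The main questions concern the possible optimal values and optimal solutions. They are hard in general, but they reduce to ordinary linear programming once a basis is known to be optimal in all scenarios [3, 8, 12]. It is therefore important to know whether this property, called basis stability, can itself be verified.

Rohn [17] reduced non-degenerate basis stability to $4^m$ scenarios, and Koníčková [12] gave a sufficient condition. Hladík [8] proved that basis stability is hard to test and gave an exact method that inspects up to $2^m$ orthants. He observed that the test is often fast, but this observation has, to our knowledge, had no theoretical support.

Some related results are known. Lakeyev and Kreinovich [13] showed that interval computations are almost always easy when the intervals are narrow enough. Černý, Rada and Sokol [5] analyzed the maximal variance of interval data with random centers and independent random radii. Hartman and Hladík [7] studied an orthant search on random matrices experimentally. Friedlander [6] estimated stability radii of randomly perturbed costs over 0/1 polytopes. None of these results bounds the cost of deciding basis stability for arbitrary radii.

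Our main result (Theorem 4) gives such a bound. The center is Gaussian, in the tradition of the average-case analysis of the simplex method [1, 4], and $n\ge(1+\eta)m$. Nothing is assumed about the radii. They may be large or small, sparse or dense, and chosen by an adversary who knows the center. Almost every center has one polynomial-size family of orthants that suffices for all of them. Theorem 5 adds a moment bound for dense radii. Proposition 1 shows that slightly perturbing an arbitrary center does not have the same effect as choosing it at random.

We use the following notation. The $j$th column of a matrix $A$ is $A_j$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. Absolute values and inequalities are entrywise, $\operatorname{sgn}(0):=1$, and $t^\pm:=\max(\pm t,0)$. Orthants are closed and are identified with sign vectors. Logarithms are natural.

## 2 Interval linear programming

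An interval matrix with center $A$ and radius $A^\Delta\ge0$ is the set $\boldsymbol A=\{A';\ |A'-A|\le A^\Delta\}$, and likewise for vectors. A square interval matrix is *regular* if all its members are non-singular. The solution set of $\boldsymbol Ax=\boldsymbol b$ consists of the solutions of all systems $A'x=b'$ with $A'\in\boldsymbol A$, $b'\in\boldsymbol b$. We need two classical facts [15, 9].

**Theorem 1** (Oettli and Prager, 1964)**.** *A vector $x'$ belongs to the solution set if and only if $|Ax'-b|\le A^\Delta|x'|+b^\Delta$.*

**Theorem 2** (Jansson, 1997)**.** *Let $\boldsymbol A$ be square and the solution set non-empty. If $\boldsymbol A$ is regular, the set is compact and connected. Otherwise each of its connected components is unbounded.*

An ILP problem is the family of *scenarios*

$$\min c'^Tx\quad\text{subject to}\quad A'x=b',\ x\ge0,$$

where $A'\in\boldsymbol A$, $b'\in\boldsymbol b$, $c'\in\boldsymbol c$, and $\boldsymbol A$ has size $m\times n$ with $m<n$. We call $(A,b,c)$ its *center* and $(A^\Delta,b^\Delta,c^\Delta)$ its *radii*.

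## 3 Basis stability

Let $B$ be a basis and $N$ its complement. The basis is optimal for a scenario if $A'_B$ is non-singular, the basic solution is non-negative, and the reduced costs are non-negative.

**Definition 1.** The problem is *$B$-stable* if $B$ is optimal for every scenario. It is *non-degenerate $B$-stable* if, moreover, the basic variables are always positive. It is *unique non-degenerate $B$-stable* if, in addition, the optimal solution is always unique, that is, the non-basic reduced costs are always positive.

We number the variables so that $B=\{1,\dots,m\}$. Throughout, $B$ is assumed to be a non-degenerate optimal basis of the center, which holds almost surely in our random model. Put

$$x:=A_B^{-1}b>0,\qquad y:=A_B^{-T}c_B,\qquad Q:=\{y';\ A_N^Ty'\le c_N\}.$$

Let $Y$ be the solution set of $\boldsymbol A_B^Ty'=\boldsymbol c_B$. Its intersection with the orthant $z\in\{\pm1\}^m$ is the polyhedron

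$$Y_z:=\{y';\ \operatorname{diag}(z)y'\ge0,\ |A_B^Ty'-c_B|\le (A_B^\Delta)^T\operatorname{diag}(z)y'+c_B^\Delta\}.$$

By [8], the problem is $B$-stable if and only if $\boldsymbol A_B$ is regular, all solutions of $\boldsymbol A_Bx'=\boldsymbol b$ are non-negative, and, for every $z$,

$$\big(A_N^T+(A_N^\Delta)^T\operatorname{diag}(z)\big)y'\le c_N-c_N^\Delta\qquad\text{for all }y'\in Y_z.\tag{1}$$

## 4 The method

The method first applies two polynomial necessary conditions. It then searches orthants in the manner of Jansson and Rohn [9, 10]. The necessary conditions are what will keep the search short.

### 4.1 Feasibility

Call $x'$ an *interior solution* if $|A_Bx'-b|\le t(A_B^\Delta|x'|+b^\Delta)$ for some $t\in[0,1)$.

**Lemma 1.** *The existence of a non-negative interior solution with a zero entry can be decided by $O(m^3)$ linear programs.*

*Proof.* Fix $j$, and put $\varphi_i^\pm(x'):=(A_B^\Delta x'+b^\Delta)_i\pm(A_Bx'-b)_i$. Let $F$ be the polyhedron given by $x'\ge0$, $x'_j=0$ and $\varphi_i^\pm\ge0$ for all $i$. A point of $F$ is an interior solution if and only if, for each $i$, the values $\varphi_i^\pm$ are both positive or both zero.

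While $F\neq\emptyset$ and exactly one of $\varphi_i^+,\varphi_i^-$ vanishes identically on $F$ for some $i$, add the constraint that the other one vanishes. This removes no interior solution, and it happens at most once for each $i$. If $F$ is non-empty at the end, any point of its relative interior is an interior solution. Each $j$ costs $O(m^2)$ linear programs. □

### 4.2 Screening

For $H\subseteq\{1,\dots,m\}$, put $z^H_i:=0$ if $i\in H$ and $z_i^H:=\operatorname{sgn}(y_i)$ otherwise. Define

$$P_H:=\{y';\ |A_B^Ty'-c_B|\le(A_B^\Delta)^T\operatorname{diag}(z^H)y'+c_B^\Delta\}.$$

This is a convex polyhedron, and $y\in P_H\subseteq Y$ by Theorem 1. Under $B$-stability it must therefore be bounded and contained in $Q$.

### 4.3 Summary

**Algorithm 1** ($B$-stability)

1. If some non-negative interior solution has a zero entry, reject.
2. For $K=0,\dots,m$, let $H$ index the $K$ smallest entries of $|y|$. If $P_H$ is unbounded or $P_H\not\subseteq Q$, reject.
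3. Put $\operatorname{sgn}(y)$ in a queue. While the queue is non-empty, remove its first member $z$. If $Y_z$ is unbounded or (1) fails, reject. Otherwise call $z$ *cleared*. For each $i$ such that $Y_z$ meets $y'_i=0$, append $z$ with its $i$th sign reversed, unless that vector has been queued before.
4. Return "$B$-stable".

Let $Z$ be the number of cleared orthants, and let $Y^*$ be the union of the corresponding sets $Y_z$. If $Z>0$, then by construction

$$Y^*\text{ is connected},\qquad y\in Y^*\subseteq Y\cap Q,\qquad Y^*\text{ meets every cleared orthant}.\tag{2}$$

**Theorem 3.** *Algorithm 1 decides $B$-stability by solving $O(m^3+mn+nZ)$ linear programs, each with $O(m)$ variables and constraints.*

*Proof.* The count is immediate from Lemma 1.

Suppose the problem is $B$-stable. Then steps 2 and 3 do not reject. By Cramer's rule, the $j$th basic variable is a quotient of two functions that are affine in each coefficient separately. We may take the denominator positive on the box of scenarios. The numerator is then non-negative on the box and positive at its center. At any relative interior point, it is a combination of its vertex values with positive weights, so it is positive there. By Theorem 1, every interior solution comes from such a point. Hence step 1 does not reject.

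Conversely, suppose that no step rejects. Then $Y^*$ is compact. It is also open in $Y$, because every orthant containing one of its points has been cleared. By Theorem 2, $\boldsymbol A_B$ is regular and $Y^*=Y$, so (1) holds for all $z$. Along the segment from the center to any scenario, the basic solution varies continuously. By step 1 it stays positive before the endpoint, so it is non-negative at the endpoint. □

For non-degenerate $B$-stability, allow $t=1$ in step 1. For the unique non-degenerate version, also make (1) strict. Both changes can only cause earlier rejection, so all bounds below apply to all three notions.

The hardness of the last two notions was left open in [8]. We prove it in a form that survives perturbation. The reduction uses the norm $\|M\|_{\infty,1}$ as in [16, 18]; see [11] for linear systems with equal radii.

**Proposition 1.** *Each of the three kinds of stability is co-NP-hard to decide, even if $n=2m$ and all radii are equal. This remains true for instances whose answer is unchanged when every entry of the center moves by at most $1/(1600m^6)$.*

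*Proof.* Take a graph with $m$ vertices and $q$ edges, and let $M$ be $mI$ minus its adjacency matrix. Then $M$ is positive definite, so

$$\nu:=\max_{\|u\|_\infty\le1}\|Mu\|_1=\max_{z\in\{\pm1\}^m}z^TMz=m^2-2q+4\,\mathrm{maxcut}\le2m^2.$$

It is thus co-NP-hard to decide whether $\nu\le k$ for a given integer $0\le k\le2m^2$. Put

$$A:=(M^{-1}\ \ 0),\quad b:=M^{-1}\mathbf1,\quad c_B:=0,\quad c_N:=\tau\mathbf1,\quad \tau:=(20m^3-k-\tfrac12)^{-1},$$

and let all radii equal $\delta\le1/(10m^3)$.

Every primal solution satisfies $\|x'-\mathbf1\|_1\le\delta\nu(\|x'-\mathbf1\|_1+m+1)$, whence $\|x'-\mathbf1\|_1<1$. So $\boldsymbol A_B$ is regular and all basic solutions are positive.

The set $Y$ is given by $\|M^{-1}y'\|_\infty\le\delta(\|y'\|_1+1)$, and the maximum of $\|y'\|_1+1$ over it is $1/(1-\delta\nu)$. The least non-basic reduced cost is therefore $\tau-(\delta^{-1}-\nu)^{-1}$. Whenever $|\delta^{-1}-20m^3|<\frac12$, this number is positive for $\nu\le k$ and negative for $\nu\ge k+1$.

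Take $\delta_0:=1/(20m^3)$. After the center moves by at most $\delta_0^2/4$, the box of radius $\delta_0$ lies between the original boxes of radii $\delta_0\pm\delta_0^2/4$. Both radii are in the range just described. □

In particular, a polynomial bound in the smoothed model of [19] would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Random centers

### 5.1 The model and the results

A *Gaussian center* has independent standard normal entries, conditioned on the central program having an optimal solution. Almost surely its optimal basis is unique and non-degenerate. We condition on this basis being $B$.

**Theorem 4.** *For every $\eta>0$ there is a constant $C$ with the following property. Let $n\ge(1+\eta)m$. With probability $1-O((\log m)^{-1/20})$, a Gaussian center admits a family $\mathcal S$ of at most $m^C$ orthants such that, for all radii, every orthant cleared by Algorithm 1 belongs to $\mathcal S$. The implied constant depends only on $\eta$.*

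*For such a center and all radii, each of the three kinds of stability is decided by $O(m^Cn)$ linear programs. Whenever the problem is $B$-stable, $Y$ is covered by the orthants of $\mathcal S$.*

For such a center, the exact ranges of the dual prices of a stable basis are also obtained from polynomially many linear programs. The largest stable multiple of any given radii can be approximated by bisection, with the same bound at each step.

Put $d:=m+1$, and let $D$ be the $d\times m$ matrix obtained by appending the row $(c_B^\Delta)^T$ to $A_B^\Delta$. Call the radii *$\kappa$-dense* if $\|D_j\|_1\ge\kappa\sqrt d\,\|D_j\|$ for all $j\in B$. This does not restrict $b^\Delta$, $A_N^\Delta$ or $c_N^\Delta$. Equal radii are 1-dense.

**Theorem 5.** *For every $\kappa\in(0,1]$ there are $\alpha,C>0$ with the following property. For a Gaussian center with $n>m$, let $Z_\kappa$ be the maximum of $Z$ over all $\kappa$-dense radii. Then*

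$$\mathrm E\,Z_\kappa^{\beta}\le Cm^2,\qquad\text{where }\beta:=\min\{1,\ \alpha(n-m)/m\}.$$

*The same holds, with absolute constants, for the maximum over all percentage tolerances $\delta(|A|,|b|,|c|)$, $\delta\ge0$.*

For these radii, the number of linear programs is thus polynomial on average in the sense of Levin [14] when $n\ge(1+\eta)m$. Its expectation is polynomial when $n\ge(1+1/\alpha)m$.

The difficulty in Theorem 4 is feedback. An adversary can place large radii in rows whose dual prices are almost zero, and small changes of these prices are then strongly amplified. We control the ordinary rows by the nearly tight dual constraints. We control the exceptional rows by the nearly vanishing *primal* variables, except in at most $\log m$ columns. Those columns span a subspace of so small a dimension that it can be treated by a net.

### 5.2 Tools

**Signs.** Negating $A_j$ and $c_j$ leaves $y$ unchanged. It negates $x_j$ if $j\in B$, and the $j$th reduced cost if $j\in N$. Hence exactly one of the $2^n$ sign choices makes $B$ optimal; compare the sign-invariant model of [1]. A Gaussian center can be generated by drawing unconditioned data and making this choice. Events that do not depend on these signs can therefore be estimated under the unconditioned distribution.

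**Homogeneous coordinates.** Let $\pi$ delete the last entry of a vector in $\mathbb R^d$. Put

$$h_j:=\begin{pmatrix}-A_j\\c_j\end{pmatrix},\quad G:=(h_1,\dots,h_m),\quad g:=\frac{(y^T,1)^T}{\|(y^T,1)\|},\quad V:=G(G^TG)^{-1}.$$

Let $v_j$ be the columns of $V$ and $w_j:=\|v_j\|$. Then $G^Tg=0$, $G^TV=I$ and $v_j\perp g$. Every $f$ with $g^Tf=1$ equals $g+Vu$, where $u=G^Tf$.

A vector $f$ with $f_d>0$ *represents* the point $\pi f/f_d$. This point lies in $Y$ if and only if $|G^Tf|\le D^T|f|$. It lies in $Q$ if and only if $h_k^Tf\ge0$ for all $k\in N$. It lies in $P_H$ if and only if

$$|(G^Tf)_j|\le\sum_{i\le d,\ i\notin H}D_{ij}\operatorname{sgn}(g_i)f_i\qquad(j\in B).\tag{3}$$

**Random directions.** We use standard facts on concentration and nets [20]. If $\xi$ is uniform on the unit sphere of $\mathbb R^p$, $p\ge3$, then $|\xi_1|$ has density at most $\sqrt p$, and $\Pr(|\xi_1|>t)\le2e^{-pt^2/2}$.

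A uniform orthonormal pair $(\xi,\xi')$ arises by orthogonalizing independent standard normal vectors:

$$\gamma=\lambda_1\xi,\qquad\gamma'=\lambda_2\xi+\lambda_3\xi'.$$

The triple $(\lambda_1,\lambda_2,\lambda_3)$ is independent of the pair. With probability $1-e^{-\Omega(p)}$ it satisfies

$$\sqrt p/2\le\lambda_1,\lambda_3\le2\sqrt p,\qquad|\lambda_2|\le\sqrt p.\tag{4}$$

For a finite set $E$ of vectors, write $\langle E\rangle:=\operatorname{conv}(E\cup-E)$.

**Lemma 2.** *Let $p$ be sufficiently large, $f\in\mathbb R^p$, $\|f\|\ge\frac12$, and $0<t\le\frac1{48}$. Let $E$ be a finite non-empty subset of the unit ball, and $R$ a uniformly random orthogonal matrix. The expected number of orthants met by $R(f+t\langle E\rangle)$ is at most $2|E|e^{48tp}$.*

*Proof.* Suppose the orthant $z$ is met, and let $S$ be the set of positions where $z$ differs from $\operatorname{sgn}(Rf)$. By convexity, some $e\in E$ satisfies

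$$\|(Rf)_S\|_1\le t\|(Re)_S\|_1.\tag{5}$$

Fix $S$ and $e$. Put $\xi:=Rf/\|f\|$, and write $Re=\mu\xi+\mu'\xi'$, where $(\xi,\xi')$ is a uniform orthonormal pair and $|\mu|,|\mu'|\le1$. Then (5) gives $\|\xi_S\|_1\le2t(\|\xi_S\|_1+\|\xi'_S\|_1)$. Together with (4), this yields

$$\tfrac12\|\gamma_S\|_1\le2t\big(6\|\gamma_S\|_1+2\|\gamma'_S\|_1\big),$$

and so $\|\gamma_S\|_1\le16t\|\gamma'_S\|_1$. The probability of the last inequality is at most

$$\mathrm E\exp\big(\|\gamma'_S\|_1-\|\gamma_S\|_1/(16t)\big)\le(3\cdot16t)^{|S|}.$$

The event (4) is independent of (5) and has probability at least $\frac12$. Hence (5) has probability at most $2(48t)^{|S|}$. Summing over $S$ and $e$ gives $2|E|(1+48t)^p$. □

**Nearly tight constraints.** Put $s_k:=h_k^Tg>0$ for $k\in N$. For an integer $1\le L\le|N|/4$, let $S_L$ index the $L$ smallest of these numbers. Call a unit vector $e\perp g$ *$L$-good* if

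$$\sum_{k\in S_L}(h_k^Te)^+\ge\frac L4,\qquad\sum_{k\in S_L}(h_k^Te)^-\ge\frac L4,\qquad\sum_{k\in S_L}|h_k^Te|\le L.$$

Let $\mathcal E_L$ be the event that $s_k\le4L/|N|$ for all $k\in S_L$ and that all vectors $v_j/w_j$ are $L$-good.

**Lemma 3.**

*(a) Given $G$ and $b$, a fixed unit vector $e\perp g$ is $L$-good except with probability $3e^{-L/100}$. The event $\mathcal E_L$ fails with probability at most $4me^{-L/100}$.*

*(b) Let $\mathcal E_L$ hold and $r\ge0$. If $h_k^T(g+Vu)\ge0$ for all $k\in N$ and all $|u|\le r$, then $\sum_jw_jr_j\le16L/|N|$.*

*Proof.* (a) Given $G$ and $b$, the $s_k$ are independent absolute values of standard normal variables. The numbers $h_k^Te$ are independent standard normal variables, independent of the $s_k$.

The three sums are $\sqrt L$-Lipschitz functions of the $h_k^Te$. The first two have mean above $0.398L$, and the third has mean below $0.8L$. Gaussian concentration gives the first claim.

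The number of $k$ with $s_k\le4L/|N|$ is binomial with mean at least $2L$. It is less than $L$ with probability at most $e^{-L/4}$. A union bound gives the second claim.

(b) The hypothesis says that $\sum_jr_j|h_k^Tv_j|\le s_k$. Sum this over $k\in S_L$. □

### 5.3 Typical centers

In this subsection and the next, $m$ is sufficiently large in terms of $\eta$. Put $\ell:=\log m$ and

$$L:=\lceil500\ell\rceil,\quad\sigma:=\frac{4L}{\eta m},\quad\theta:=\frac{\ell^{0.1}}m,\quad a:=\frac{\ell^{1.6}}{m^{3/2}},\quad\tilde a:=\frac{\ell^{0.8}}{m^{3/2}}.$$

The primal counterparts of $G$, $g$ and $V$ are

$$\tilde G:=(A_B,\,-b)^T,\qquad\tilde g:=\frac{(x^T,1)^T}{\|(x^T,1)\|}>0,\qquad\tilde V:=\tilde G(\tilde G^T\tilde G)^{-1}.$$

Write the columns of $\tilde V$ as $\tilde w_i\tilde e^{\,i}$, where $\tilde w_i>0$ and $\|\tilde e^{\,i}\|=1$. The exceptional rows and columns are

$$H:=\{i\le m;\ |g_i|<a\},\qquad J:=\{j\le m;\ \tilde g_j<\tilde a\max(1,w_j)\}.$$

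Let $F:=\operatorname{span}\{v_j;\ j\in J\}$. None of these objects depends on the radii.

**Lemma 4.** *With probability $1-O(\ell^{-0.05})$, all of the following hold.*

1. *$g_d,\tilde g_d\ge\ell^{-0.05}m^{-1/2}$ and $g_d\le\frac12$.*
2. *$|J|\le\ell$.*
3. *For each $i\in H$, we have $\tilde w_i\ge\ell^{-0.05}$, and $\theta|\tilde e^{\,i}_j|\le\tilde g_j/2$ for all $j\le d$ with $\tilde g_j\ge\tilde a$.*
4. *There is $\tilde S\subseteq\{1,\dots,m\}$ such that $\theta\|\tilde e^{\,i}_{\tilde S}\|_1>\|\tilde g_{\tilde S}\|_1$ for all $i\in H$.*
5. *The event $\mathcal E_L$ holds. There is a set $E$ of at most $m^4$ $L$-good vectors that contains all $v_j/w_j$ and a $\frac1{16}$-net of the unit sphere of $F$.*
6. *$|e_i|\le4\sqrt{\ell/m}$ for all $e\in E$ and $i\le m$.*
7. *The set $\pi(g+200\sigma\langle E\rangle)$ meets at most $m^C$ orthants, where $C$ depends only on $\eta$.*

*Proof.* *Item 1.* Up to signs, $g$ and $\tilde g$ are each uniform on the sphere. The claim follows from the density and tail bounds above.

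*Item 2.* Let $p_j^T$ be the $j$th row of $A_B^{-1}$. The vector $v_j$ is the shortest one that $G^T$ maps to the $j$th coordinate vector, and $(-p_j^T,0)^T$ has the same image. So $w_j\le\|p_j\|$.

Under item 1, the inequality $\tilde g_j<\tilde aw_j$ implies $|p_j^Tb|\le\ell^{0.85}\|p_j\|/m$. This has probability at most $\ell^{0.85}/m$. Also $\Pr(\tilde g_j<\tilde a)\le\tilde a\sqrt d$. By Markov's inequality, the probability that item 1 holds and $|J|>\ell$ is $O(\ell^{-0.15})$.

*Items 3 and 4.* We first remove the dependence on $H$. Let $q_i$ be the $i$th column of $A_B^{-1}$. As above, $\tilde w_i\le\|q_i\|$. Under item 1, $i\in H$ implies $|q_i^Tc_B|=|y_i|\le\ell^{1.65}/m$. Given $\tilde G$, this inequality has probability at most $\ell^{1.65}/(m\tilde w_i)$.

The number $1/\tilde w_i$ is the distance of the $i$th column of $\tilde G$ from the span of the other columns. Its square is therefore $\chi^2$-distributed with two degrees of freedom. For any events $\mathcal F_i$ determined by $\tilde G$, the Cauchy–Schwarz inequality gives

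$$\Pr(\text{item 1 holds, and }\mathcal F_i\text{ occurs for some }i\in H)\le\ell^{1.65}\max_i\sqrt{2\Pr(\mathcal F_i)}.$$

It thus suffices to show that each requirement fails for a fixed $i$ with probability $O(\ell^{-4})$.

First, $\Pr(\tilde w_i<\ell^{-0.05})=\exp(-\ell^{0.1}/2)$.

Second, $(\tilde g,\tilde e^{\,i})$ is, up to signs, a uniform orthonormal pair in $\mathbb R^d$. Given $\tilde g$, we have $\Pr(|\tilde e^{\,i}_j|>t)\le2e^{-mt^2/2}$. The second requirement of item 3 therefore fails with probability at most

$$d\int_{\tilde a}^\infty2\sqrt d\,\exp\Big(-\frac{mt^2}{8\theta^2}\Big)\,dt=O\big(\ell^{0.1}\exp(-\ell^{1.4}/8)\big).$$

Third, let $\tilde S$ index the $\tilde L:=\lceil\ell^{0.05}\rceil$ smallest of $\tilde g_1,\dots,\tilde g_m$. This set does not depend on $i$. Represent the pair $(\tilde g,\tilde e^{\,i})$ by $\gamma,\gamma'$. As in Lemma 3, except with probability $e^{-\Omega(\tilde L)}$ we have (4), $|\gamma_j|\le4\tilde L/m$ on $\tilde S$, and $\|\gamma'_{\tilde S}\|_1\ge\tilde L/4$. Then

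$$\|\tilde g_{\tilde S}\|_1\le\frac{8\tilde L^2}{m^{3/2}},\qquad\|\tilde e^{\,i}_{\tilde S}\|_1\ge\frac{\tilde L/4-\sqrt d\,\|\tilde g_{\tilde S}\|_1}{2\sqrt d}\ge\frac{\tilde L}{9\sqrt m}.$$

Item 4 follows because $\ell^{0.1}>72\tilde L$.

*Items 5–7.* Replacing $(A,b)$ by $(RA,Rb)$, with $R$ orthogonal, preserves the distribution of the center. It leaves $x$, the $w_j$ and $J$ unchanged, and it multiplies $g$, the $v_j$ and the $h_k$ by $\operatorname{diag}(R,1)$. We may therefore draw a Gaussian center, choose the net using only its $G$ and $b$, and then apply an independent uniform $R$ to both the center and the net.

Under item 2, a net of size at most $33^\ell$ exists, and $m+33^\ell\le m^4$. By Lemma 3(a), item 5 fails with probability $O(m^4e^{-L/100})=O(1/m)$. The rotation does not affect this item.

Now condition on the center before rotation. Item 6 fails with probability at most $2m^5e^{-8\ell}$. Item 1 gives $\|\pi g\|\ge\frac12$, so Lemma 2 bounds the expected number of orthants in item 7 by

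$$2m^4\exp(9600\,\sigma m)=m^{O(1+1/\eta)}.$$

Markov's inequality completes the proof. □

### 5.4 Proof of Theorem 4

Fix a center satisfying Lemma 4, and let $\mathcal S$ be the family of orthants in item 7. The rest of the argument is deterministic. Take arbitrary radii that pass steps 1 and 2; otherwise no orthant is cleared.

Since $\sigma=O(\ell/m)$, items 1 and 6 imply

$$|f_i-g_i|\le\tfrac12\max(|g_i|,a)\qquad\text{for all }i\le d\text{ and }f\in g+200\sigma\langle E\rangle.\tag{6}$$

Indeed, for $i\le m$ the left side is $O(\ell^{1.5}m^{-3/2})=o(a)$. For $i=d$ it is at most $200\sigma=o(g_d)$. Note also that $g_d\ge a$ and $\tilde g_d\ge\tilde a$.

**Ordinary rows.** Put $r_j:=\sum_{i\le d,\,i\notin H}D_{ij}|g_i|$. We claim that

$$\sum_jw_jr_j<10\sigma.\tag{7}$$

Otherwise there is a multiple $r'$ of $r$ with $0\le r'\le r/2$ and $\sum_jw_jr'_j=5\sigma$. Let $|u|\le r'$ and $f:=g+Vu$. Then $f\in g+5\sigma\langle E\rangle$, and (6) gives $\operatorname{sgn}(g_i)f_i\ge|g_i|/2$ for all $i\notin H$, including $i=d$.

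Thus $f$ satisfies (3) and represents a point of $P_H$. The set $H$ is among those tested in step 2, so this point lies in $Q$. Lemma 3(b) now gives $5\sigma\le16L/|N|\le4\sigma$, a contradiction.

**Exceptional rows.** For $i\in H$ put $\tilde r_i:=\sum_{j\in B\setminus J}D_{ij}\tilde g_j$, and put $\tilde r_i:=0$ for the other $i\le m$. We claim that

$$\sum_i\tilde w_i\tilde r_i<4\theta.\tag{8}$$

Otherwise there is a multiple $r'$ of $\tilde r$ with $0\le r'\le\tilde r/4$ and $\sum_i\tilde w_ir'_i=\theta$. Let $|u|\le r'$ and $f:=\tilde g+\tilde Vu$. By item 3, $f_j\ge\tilde g_j/2$ for all $j\in B\setminus J$ and for $j=d$. Consequently

$$|\tilde G^Tf|=|u|\le\tilde r/4\le\tfrac12A_B^\Delta|\pi f|,$$

and $\pi f/f_d$ is an interior solution.

On the other hand, item 4 gives

$$\sum_{j\in\tilde S}\sum_ir'_i|\tilde V_{ji}|=\sum_{i\in H}\tilde w_ir'_i\,\|\tilde e^{\,i}_{\tilde S}\|_1>\sum_{j\in\tilde S}\tilde g_j.$$

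Hence $f_j<0$ for some $j\in\tilde S$ and some $|u|\le r'$. Scaling this $u$ down produces a non-negative interior solution with a zero entry. Step 1 would have rejected, which proves (8).

For $j\in B\setminus J$ we have $w_j\le\tilde g_j/\tilde a$. Combining this with (8) and item 3, we obtain

$$\sum_{j\in B\setminus J}w_j\sum_{i\in H}D_{ij}\le\frac1{\tilde a}\sum_{i\in H}\tilde r_i\le\frac{4\ell^{0.15}}{m\tilde a}.\tag{9}$$

**Exceptional columns.** Suppose that $f$ represents a point of $Y\cap Q$ and satisfies

$$g^Tf=1,\qquad|f_i-g_i|\le\max(|g_i|,a)\quad\text{for all }i\le d.\tag{10}$$

We show that

$$f\in g+200\sigma\langle E\rangle.\tag{11}$$

Put $u:=G^Tf$. We have $|f_i|\le2|g_i|$ outside $H$ and $|f_i|\le2a$ on $H$. Therefore $|u_j|\le2r_j+2a\sum_{i\in H}D_{ij}$. By (7) and (9),

$$\sum_{j\in B\setminus J}w_j|u_j|\le20\sigma+\frac{8\ell^{0.95}}m\le21\sigma.$$

So $f=g+f'+f''$, where $f'\in21\sigma\langle E\rangle$ and $f''\in F$.

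The unit ball of $F$ lies in $\frac{16}{15}\langle E\rangle$, because $E$ contains the net. Every unit vector $e\in F$ thus satisfies $\sum_{k\in S_L}|h_k^Te|\le16L/15$. Comparing $e$ with a nearest net point gives

$$\sum_{k\in S_L}(h_k^Te)^-\ge\frac L4-\frac L{15}\ge\frac L6.$$

Since $h_k^Tf\ge0$, we have $(h_k^Tf'')^-\le s_k+|h_k^Tf'|$. Summing over $k\in S_L$ yields $\|f''\|L/6\le\sigma L+21\sigma L$, that is, $\|f''\|\le132\sigma$. Hence $f''\in141\sigma\langle E\rangle$, and (11) follows.

**Conclusion of the proof.** Assume $Z>0$, and consider the points of $Y^*$ that have a representative satisfying (10). They form a closed subset of $Y^*$ containing $y$. By (11) and (6), these representatives satisfy the inequalities in (10) strictly, so the subset is also open in $Y^*$.

By (2), the subset is all of $Y^*$. Every cleared orthant therefore meets $\pi(g+200\sigma\langle E\rangle)$ and belongs to $\mathcal S$. The remaining assertions follow from Theorem 3 and its proof. □

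**Remark 1.** Theorem 4 also holds for centers rounded to $\operatorname{poly}(n)$ binary digits, conditioned on having a non-degenerate optimal basis, in the form $Z\le m^C$ for all radii. For rational radii it then gives polynomial time in the usual sense.

To see this, note that the run of Algorithm 1 is determined by the signs of $2^{\operatorname{poly}(n)}$ polynomials in the data, each of polynomial degree. Eliminating the single block of quantifiers over the radii [2] describes the good centers by $2^{\operatorname{poly}(n)}$ polynomials of degree $2^{\operatorname{poly}(n)}$. Each axis-parallel line thus meets this set in $2^{\operatorname{poly}(n)}$ intervals, and the same is true of the conditioning event. Rounding the entries one at a time to enough digits changes both probabilities by at most $4^{-n}$, while the conditioning event has probability at least $2^{-n}$.

### 5.5 Proof of Theorem 5

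We may assume that $m$ is large. There is $\varepsilon=\varepsilon(\kappa)\in(0,1)$ such that, except with probability $O(2^{-m})$, at most $\kappa^2d/4$ entries of $|g|$ are below $4\varepsilon/(\kappa\sqrt d)$. Indeed, write $g=\pm\gamma/\|\gamma\|$. The failure probability is at most $\Pr(\|\gamma\|>3\sqrt d)+2^d(12\varepsilon/\kappa)^{\kappa^2d/4}$.

Assume that $g$ has this property. Take $\kappa$-dense radii that pass step 2, and put $\rho_j:=\|D_j\|$ and $W:=\sum_jw_j\rho_j$. By the Cauchy–Schwarz inequality, the rows where $|g|$ is small contribute at most $\kappa\sqrt d\rho_j/2$ to $\|D_j\|_1$. Hence

$$D_j^T|g|\ge2\varepsilon\rho_j.$$

Let $|u|\le\varepsilon\rho/\max(1,W)$ and $f:=g+Vu$. Then $\|f-g\|\le\varepsilon$, so $f$ satisfies (3) with $H=\emptyset$. Moreover $f_d>0$. Otherwise the segment from $g$ to $f$ would contain a non-zero vector with last entry zero, giving a recession direction of the bounded polyhedron $P_\emptyset$. Thus $f$ represents a point of $Q$.

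Put $L_0:=\lfloor\varepsilon|N|/1600\rfloor$, and suppose that $\mathcal E_L$ holds for some $1\le L\le L_0$. Lemma 3(b) gives $\varepsilon\min(1,W)\le16L/|N|$, and so

$$2W\le t_L:=\frac{32L}{\varepsilon|N|}\le\frac1{50}.$$

A unit vector $f$ representing a point of $Y$ satisfies $|G^Tf|\le\rho$. Thus $f=\mu g+Vu$ with $|u|\le\rho$ and $|\mu|\ge\frac12$. By (2), $\mu$ is positive throughout $Y^*$. It follows that $Z_\kappa\le Z_L$, where $Z_L$ is the number of orthants of $\mathbb R^d$ met by

$$g+t_L\langle\{v_1/w_1,\dots,v_m/w_m\}\rangle.$$

Let $L^*$ be the least $L$ for which $\mathcal E_L$ holds. A common orthogonal transformation of all the $h_j$ preserves their unconditioned distribution and does not change $L^*$. It rotates the displayed set, up to a reflection in the origin. By Lemma 2 and Jensen's inequality, for sufficiently small $\alpha=\alpha(\kappa)$,

$$\mathrm E(Z_L^\beta\mid L^*=L)\le2m\exp(48\beta t_Ld)\le2me^{L/200}.$$

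Lemma 3(a) gives $\Pr(L^*=L)\le4me^{-(L-1)/100}$. In the remaining cases we use $Z_\kappa\le2^m$. Altogether,

$$\mathrm E\,Z_\kappa^\beta\le\sum_{L\ge1}8m^2e^{L/200-(L-1)/100}+2^{\beta m}\big(4me^{-L_0/100}+O(2^{-m})\big).$$

Since $\beta m\le\min(m,\alpha|N|)$, this is $O(m^2)$ when $\alpha$ is small enough.

For percentage tolerances, $D=\delta|G|$. A standard normal vector $\gamma\in\mathbb R^d$ satisfies $\Pr(\|\gamma\|>3\sqrt d)\le e^{-2d}$ and $\Pr(\|\gamma\|_1\le3\kappa d)\le(3e\kappa)^d$. So these radii are $\frac1{50}$-dense for all $\delta$, except with probability $O(2^{-m})$. The exceptional event adds $O(1)$ to the expectation. □

## 6 Example

**Example 1.** We show that the method of [8] does not have the property in Theorem 4. Take a Gaussian center with $n\le2^{m/2}$, and let $p_1^T$ be the first row of $A_B^{-1}$. Let only $c_1$ be uncertain, with radius

$$\delta:=\min_{k\in N}\frac{c_k-A_k^Ty}{|A_k^Tp_1|}.$$

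Then $Y$ is the segment $y+[-\delta,\delta]p_1$, and the problem is $B$-stable.

The sufficient conditions of [8, 12] enclose $Y$ in a box and bound $A_k^Ty'$ by interval arithmetic. For any enclosing box, the bound is at least $A_k^Ty+\delta|A_k|^T|p_1|$. For the minimizing $k$, this exceeds $c_k$ unless all products $A_{ik}(p_1)_i$ have the same sign. The probability that this happens for some $k$ is at most $n2^{1-m}$.

So with probability tending to one, both sufficient conditions fail and the method of [8] inspects all $2^m$ orthants. □

## 7 Conclusion

Basis stability is co-NP-hard in all three variants considered here. Nevertheless, when $n\ge(1+\eta)m$, almost every Gaussian center makes it a polynomial problem for all radii simultaneously. The reason is that feasibility and optimality together confine the dual solutions to a small set determined by the center alone.

The result is asymptotic. The exponent and the convergence rate in Theorem 4 are far from practical values, and we have not optimized them. It remains open whether the theorem extends to $n-m=o(m)$, or to sparse or non-Gaussian centers. We also do not know whether some method satisfies the moment bound of Theorem 5 without the density assumption.

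## References

[1] I. Adler, R. M. Karp, and R. Shamir. A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps. *J. Complexity*, 3:372–387, 1987.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[3] H. Beeck. Linear programming with inexact data. Technical report TUM-ISU-7830, Technical University of Munich, 1978.

[4] K. H. Borgwardt. *The Simplex Method: A Probabilistic Analysis*. Springer, 1987.

[5] M. Černý, M. Rada, and O. Sokol. The NP-hard problem of computing the maximal sample variance over interval data is solvable in almost linear time with high probability. arXiv:1905.07821.

[6] M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.

[7] D. Hartman and M. Hladík. Regularity radius: Properties, approximation and a not a priori exponential algorithm. arXiv:1806.09988, 2018.

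[8] M. Hladík. How to determine basis stability in interval linear programming. KAM-DIMATIA Series 2010-973, Charles University, Prague, 2010.

[9] C. Jansson. Calculation of exact bounds for the solution set of linear interval systems. *Linear Algebra Appl.*, 251:321–340, 1997.

[10] C. Jansson and J. Rohn. An algorithm for checking regularity of interval matrices. *SIAM J. Matrix Anal. Appl.*, 20(3):756–776, 1999.

[11] R. Kelsey and V. Kreinovich. Solving interval linear systems is NP-hard even when all inputs are known with the same accuracy. Technical report, University of Texas at El Paso, 2013.

[12] J. Koníčková. Sufficient condition of basis stability of an interval linear programming problem. *ZAMM*, 81(Suppl. 3):677–678, 2001.

[13] A. V. Lakeyev and V. Kreinovich. If input intervals are small enough, then interval computations are almost always easy. *Reliab. Comput.*, Supplement (APIC'95), 1995.

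[14] L. A. Levin. Average case complete problems. *SIAM J. Comput.*, 15(1):285–286, 1986.

[15] W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.*, 6:405–409, 1964.

[16] S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. *Math. Control Signals Syst.*, 6(1):1–9, 1993.

[17] J. Rohn. Stability of the optimal basis of a linear program under uncertainty. *Oper. Res. Lett.*, 13(1):9–12, 1993.

[18] J. Rohn. Computing the norm $\|A\|_{\infty,1}$ is NP-hard. *Linear Multilinear Algebra*, 47(3):195–204, 2000.

[19] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3):385–463, 2004.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
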